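# The Advice Complexity of Testing Uniformity of Monotone Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a genie who knows a monotone density can tell it from the uniform one with $n$ samples. Acharya, Jafarpour, Orlitsky and Suresh showed that a tester who does not know the density needs $\Theta(n\sqrt{\log n})$ samples. We ask how many are needed if the genie may first send the tester $b$ bits. We find the order for every $b\ge1$, and the leading constant for $b=o(\log n)$ away from a sequence of jump points. After the first bit, almost $\log_2\ln n$ further bits are asymptotically worthless. The constant then drops abruptly once every $\frac12\log_2\ln n$ bits. For $\log\log n\ll b\ll\log n$, the sample complexity is asymptotic to $\frac n4\sqrt{\frac{\ln n}{b}\log_2\frac{\ln n}{b}}$. Coming within a constant factor of the genie takes $\Theta(\log n)$ bits.

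## 1 INTRODUCTION

An investigator looking for a trend may be able to consult an expert who knows what the trend would look like if it existed. A complete description lets the investigator run the likelihood-ratio test, while no description forces a search over all shapes. We determine what a short description is worth.

Let $u$ be the uniform density on $[0,1)$. Fix an error probability $\epsilon\in(0,\frac12)$, and define $z$ by $\Phi(-z)=\epsilon$, where $\Phi$ is the standard normal distribution function. A test, possibly randomized, *separates* $f$ from $u$ if it errs with probability less than $\epsilon$ under each. Let $N^*(f)$ be the least number of independent samples with which some test does so. Let $\mathcal M_n$ be the set of monotone densities with $N^*(f)\le n$.

A message of $b$ bits selects one of $2^b$ tests. We therefore define $N_b(n)$ as the least $N$ for which there is a list of $2^b$ tests on $N$ samples such that every $f\in\mathcal M_n$ is separated from $u$ by some test in the list. In this notation, (Acharya et al., 2013) proved that $N_0(n)=\Theta(n\sqrt{\log n})$.

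**Example 1.** The hard family of (Acharya et al., 2013) has $\exp(\Theta(\sqrt{\log n}\log\log n))$ members. A message of $\Theta(\sqrt{\log n}\log\log n)$ bits names the member and removes the difficulty. We will see that with messages of this length, other densities still require $\Theta(n\log^{1/4}n)$ samples.

**Example 2.** The following informal calculation suggests the answer. A monotone density can have a step at any of about $T=2\ln n$ scales. Suppose that a fraction $\lambda$ of the scales carry a step, each worth a small number $a$ of standard deviations. The genie's squared signal-to-noise ratio is $\lambda a^2T$. A tester gets $4\lambda^2a^2T$ by averaging over all scales, and another $sa^2$ if shown $s$ of the steps. The worst $\lambda$ leaves the tester behind by a factor $\frac14\sqrt{T/s}$. Pointing to a step should cost about $\log_2(1/\lambda)$ bits.

We show that no use of the message beats pointing to steps, and that no densities are harder than sums of isolated steps. Define

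$$J(x)=\int_{\mathbb R}\big(e^{xe^{-|t|/2}}-1\big)\,dt=4\sum_{j\ge1}\frac{x^j}{j\cdot j!},\qquad r_s^2=\max_{x>0}\frac{x^2(4z^2-sx)}{J(x)}.$$

**Theorem 3.** *Let $b=b(n)\ge1$ and $n\to\infty$.*

*(a) Suppose that $2b/\log_2\ln n\to\alpha\in[0,\infty)\setminus\{2,3,\dots\}$, and let $s=\max(0,\lfloor\alpha\rfloor-1)$. Then*
$$N_b(n)\sim c_s\,n\sqrt{\ln n},\qquad c_s=\frac{\sqrt2\,r_s}{4z^2}.$$

*(b) Suppose that $b/\log\log n\to\infty$ and $b=o(\log n)$. Then*
$$N_b(n)\sim\frac n4\sqrt{\frac{\ln n}{b}\,\log_2\frac{\ln n}{b}}.$$

*(c) If $b=\Omega(\log n)$, then $N_b(n)=\Theta(n)$.*

The constants $c_s$ strictly decrease. For $\epsilon=\frac13$, the first three are about $0.87$, $0.34$ and $0.24$. Thus $0.99\log_2\ln n$ bits are asymptotically no better than one bit, while $1.01\log_2\ln n$ bits save more than half of the samples. The constant in (b) does not depend on $\epsilon$.

Since $N_b(n)$ is non-increasing in $b$, the theorem gives its order for all $b\ge1$. In particular, $N_b(n)=\mathcal O(n)$ if and only if $b=\Omega(\log n)$. We do not determine the constant at the jump points of (a), or in (c).

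The critical message length is also the length of the number $n$ itself, which has a consequence for definitions. (Acharya et al., 2013) measure a test $\phi$ by $N^\phi(f)$, the smallest sample size at which it separates $f$ from $u$. Under this definition the sample size can carry the message.

**Corollary 4.** *There is a single test $\phi$ with $N^\phi(f)=\mathcal O(N^*(f))$ for all monotone $f\ne u$.*

Their lower bound (Theorem 13 there) must therefore be read with one sample size common to all alternatives, which is the setting of its proof.

## 2 RELATED WORKS

The closest work is (Acharya et al., 2013). We take from it the genie benchmark, the exponentially spaced scales, and the idea of building hard densities from randomly placed steps. Tests against monotone densities were studied by (Woodroofe and Sun, 1999). (Wei et al., 2019) found the minimax radius, up to constants, for the monotone cone in the Gaussian sequence model. Competitive tests without shape constraints appear in (Acharya et al., 2011) and (Blanc et al., 2025). None of these works considers advice of bounded length.

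Counting the bits sent by an informed helper is standard for online algorithms, see (Emek et al., 2011). In distribution testing, (Aliakbarpour et al., 2024) give the tester an entire predicted distribution and measure its accuracy instead of its length.

Sparse product priors and the matching exponential statistics go back to Ingster, see (Ingster and Suslina, 2003). Averages of likelihood ratios over a change point or a scale were used by (Andrews and Ploberger, 1994) and (Walther, 2011).

Our lower bound replaces arbitrary advice by a few revealed coordinates. This resembles presampling in cryptography (Unruh, 2007; Coretti et al., 2018), and its proof uses influences and hypercontractivity as in the junta theorem of (Friedgut, 1998). Here the number of revealed steps must be exactly right. We get it by proving a junta approximation for power functions that remains valid when the coordinates are selected adaptively.

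## 3 PRELIMINARIES

Constants may depend on $\epsilon$ and on parameters described as fixed. We prove statements along arbitrary sequences of densities and tests, so they hold uniformly. One bit of advice gives the direction of $f$, so by reflection we consider only non-increasing densities.

### 3.1 Steps and scales

For real $t$, let $x_t=e^t/(1+e^t)$. Let $h_t(y)=e^{-t/2}$ for $y\le x_t$, and $h_t(y)=-e^{t/2}$ otherwise. Then
$$\int h_t=0,\qquad\int h_th_{t'}=K(t-t'),\qquad K(t)\stackrel{\rm def}{=}e^{-|t|/2}.$$
The sum of $K$ over any $\delta$-separated set is at most $1+4/\delta$.

For $N$ samples from $f$, with distribution function $F$, let
$$Z(t)=\frac1{\sqrt N}\sum_{i=1}^Nh_t(X_i),\qquad m(t)=E[Z(t)]=\frac{\sqrt N\,(F(x_t)-x_t)}{\sqrt{x_t(1-x_t)}}\ge0.$$
We have
$$\frac{m(t)e^{-t/2}}{\sqrt N}=\frac{F(x_t)}{x_t}-1,\qquad\frac{m(t)e^{t/2}}{\sqrt N}=1-\frac{1-F(x_t)}{1-x_t}.\tag{1}$$
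Since $F$ is concave, the first expression is non-increasing and the second non-decreasing. Hence
$$m(t)\ge m(t')K(t-t').\tag{2}$$

Let $f_\tau$ be $f$ with its values averaged over each of $[0,x_{-\tau}]$ and $(x_\tau,1)$. It is non-increasing. Matching Stieltjes derivatives gives a positive measure $\mu$ on $[-\tau,\tau]$ with $f_\tau=1+N^{-1/2}\int h_t\,d\mu(t)$ almost everywhere. Therefore
$$m=K*\mu\ \text{ on }[-\tau,\tau],\qquad N\|f_\tau-1\|_2^2=\int m\,d\mu.\tag{3}$$

### 3.2 Error bounds

Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The total variation distance between $n$ samples from $f$ and $n$ samples from $g$ is at most $\sqrt{nH^2(f,g)}$. Thus
$$N^*(f)\,H^2(f,u)\ge(1-2\epsilon)^2.\tag{4}$$

**Lemma 5.** *If $\|f-1\|_\infty\to0$ and $n\|f-1\|_2^2\to\sigma^2\in[0,\infty]$, then with $n$ samples the smallest achievable maximum of the two errors tends to $\Phi(-\sigma/2)$.*

*Proof.* For finite $\sigma$, Taylor expansion and Lindeberg's theorem show that the log-likelihood ratio tends to $\mathcal N(\pm\sigma^2/2,\sigma^2)$ under the two hypotheses. Apply the Neyman–Pearson lemma. For $\sigma=\infty$, we have $nH^2(f,u)\to\infty$. □

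Throughout, $k=\lfloor\ln N\rfloor$ and $j$ denotes an integer.

**Lemma 6.** *For integers $0\le\tau\le k$,*
$$NH^2(f,f_\tau)\le C\Big(1+\sum_{\tau\le|j|\le k}m(j)^2\Big),\qquad NH^2(f,u)\le C\Big(1+\sum_{|j|\le k}m(j)^2\Big).$$

*Proof.* On $(x_j,x_{j+1}]$, the density lies between $(1-F(x_{j+1}))/(1-x_{j+1})$ and $F(x_j)/x_j$. By (1) and (2), $\sqrt N|f-1|\le e^{1+|j|/2}m(j)$ there. The interval has length at most $e^{1-|j|}$, so it contributes at most $e^3m(j)^2$ to $NH^2(f,u)$.

Since $(\sqrt f-1)^2\le f+1$, the intervals $[0,x_{-k}]$ and $(x_k,1)$ contribute $\mathcal O(1+m(-k))$. This proves the second bound. Averaging over an interval does not increase $\int(\sqrt f-1)^2$. The first bound therefore follows from the triangle inequality outside $[x_{-\tau},x_\tau]$. □

### 3.3 Parameters and Gaussian approximation

In case (a) of Theorem 3, let $s$ be as stated there. In case (b), let $s=\lfloor2b/\log_2(\ln n/b)\rfloor\to\infty$. Let $r=r_s$, and let $a>0$ be such that $x=a^2$ attains the maximum defining it. Then
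$$r^2J(x)/x^2+sx\ge4z^2\quad\text{for all }x>0,\tag{5}$$
with equality at $x=a^2$. Since $J(x)\sim4x$ at zero, in case (b) we have $sa^2\to2z^2$ and $sr^2\to z^4$. In both cases,
$$\sigma_0^2\stackrel{\rm def}{=}\lim r^2J(a^2)/a^4=4z^2-\lim sa^2>0.$$

Fix $\theta\in(0,1]$, which will be $1$ in the upper bound. Set $\tau=\lfloor\ln n-20\ln\ln n\rfloor$ and
$$T=2\tau,\qquad\lambda=\frac{\theta r}{a^2\sqrt T},\qquad M=\Big\lceil\ln^{2/3}\frac1\lambda\Big\rceil,\qquad\bar N=\frac{nr\sqrt T}{4z^2}.$$
Parts (a) and (b) both assert that $N_b(n)\sim\bar N$. We will use
$$a^2\asymp\frac1{s+1},\qquad\lambda^2T\asymp s+1,\qquad\lambda\to0,\qquad\bar N\asymp\frac n\lambda.$$
Note that $\lambda e^{CM}\to0$ for every constant $C$. Also,
$$b=(\alpha+o(1))\log_2\tfrac1\lambda\ \text{ in case (a)},\qquad b\sim s\log_2\tfrac1\lambda\ \text{ in case (b)}.\tag{6}$$

For a tuple $B$ of points in $[-\tau,\tau]$, define
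$$S_B=\lambda\int_{-\tau}^{\tau}\big(e^{aZ(t)-a^2/2}-1\big)dt+a\sum_{t\in B}Z(t),$$
$$D_B=\lambda\int_{-\tau}^{\tau}\big(e^{am(t)}-1\big)dt+a\sum_{t\in B}m(t).$$

**Lemma 7.** *Suppose that $n\le N\le n\ln n$, that $m\le2M$ on $[-\tau,\tau]$, that $|B|\le2s$, and that $a^2\sum_{t,t'\in B}K(t-t')\to\sigma_1^2<\infty$. Then, on a suitable probability space,*
$$S_B=G+D_B+o_P(1+D_B),\qquad G\Rightarrow\mathcal N(0,\theta^2\sigma_0^2+\sigma_1^2).$$

*Proof.* By (Komlós et al., 1975), the uniform empirical process is within $\mathcal O_P(\ln N/\sqrt N)$ of a Brownian bridge $\mathbb B$ in the supremum norm. By Lévy's modulus of continuity, the increments of $\mathbb B$ over distance at most $d$ are uniformly $\mathcal O_P(\sqrt{d\ln(e/d)})$.

Let $\varsigma_t=\sqrt{x_t(1-x_t)}$. On $[-\tau,\tau]$ we have $\varsigma_t\sqrt N\ge\frac12\ln^{10}n$ and $|F(x_t)-x_t|\le2M\varsigma_t/\sqrt N$. Hence, uniformly there,
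$$Z(t)=Y(t)+m(t)+\mathcal O_P(\ln^{-4}n),$$
where $Y(t)=\mathbb B(x_t)/\varsigma_t$ is stationary Gaussian with covariance $K$. Replacing $Z$ by $Y+m$ changes $S_B$ by $o_P(1)$. It turns $S_B$ into
$$G_0+G_1+a\sum_{t\in B}m(t)+\lambda\int_{-\tau}^\tau(e^{am}-1)\,e^{aY-a^2/2},$$
where $G_0=\lambda\int_{-\tau}^\tau(e^{aY-a^2/2}-1)$ and $G_1=a\sum_{t\in B}Y(t)$. The process $e^{aY-a^2/2}$ has mean $1$ and covariance $e^{a^2K}-1$, whose integral is $J(a^2)$. So the last two terms together have mean $D_B$ and variance at most $\lambda J(a^2)e^{2aM}D_B=o(D_B)$. It remains to find the limit of $G=G_0+G_1$.

In case (b), $G_0-\lambda a\int_{-\tau}^\tau Y$ has variance at most $\lambda^2T(J(a^2)-4a^2)\to0$. The variables $\lambda a\int_{-\tau}^\tau Y$ and $G_1$ are jointly Gaussian. Their variances tend to $\theta^2\sigma_0^2$ and $\sigma_1^2$, and their covariance is at most $8\lambda a^2s\to0$.

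In case (a), we use the continuous-time Breuer–Major theorem, see (Campese et al., 2020). Since $K$ is integrable, it states that for centered square-integrable $g(Y(0))$, the variable $T^{-1/2}\int_{-\tau}^\tau g(Y)$ is asymptotically normal with variance $\int E[g(Y(0))g(Y(t))]dt$. Thus $G_0\Rightarrow\mathcal N(0,\theta^2\sigma_0^2)$.

If $B$ is nonempty, write $Y=Y'+G_1\beta$, where $\beta(t)=\mathrm{cov}(Y(t),G_1)/\mathrm{var}(G_1)$ and $Y'$ is independent of $G_1$. The supremum and the integral of $\beta\ge0$ are bounded. Replacing $Y$ by $Y'$ therefore changes $G_0$ by $\mathcal O_P(\lambda)$, so $G_0$ and $G_1$ are asymptotically independent. □

## 4 UPPER BOUND

### 4.1 Concentrated signals

Let $V_d$ be the Euclidean norm of the $d$ largest values among $m(-k),\dots,m(k)$.

**Lemma 8.** *For $V\ge1$ there are at most $\binom{2k+1}d5^d$ tests such that, whenever $V_d\ge V$, one of them has both errors $\mathcal O(1/V)$.*

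*Proof.* For each set of $d$ indices, take a $\frac12$-net of size at most $5^d$ of the unit vectors supported on it. For each net vector $w$, the test declares `non` if $\sum_jw_jZ(j)>V/4$.

Under $u$, this statistic has mean $0$ and variance at most $5$. Under $f$, by (1), its variance is at most
$$\int f_k\Big(\sum_jw_jh_j\Big)^2\le5\sup f_k\le5(1+m(-k))\le5(1+V_d).\tag{7}$$
For some $w$ its mean is at least $V_d/2$. Apply Chebyshev's inequality. □

*Proof of Theorem 3(c).* Fix a small $c>0$, and take $d=\lceil ck\rceil$ and $N=C'n$ for an integer $C'$. By (4) and Lemma 6, $V_d^2\ge\frac c3\sum_{|j|\le k}m(j)^2$ exceeds any given constant when $C'$ is large. Lemma 8 then gives a successful list of $n^{\mathcal O(c\log(1/c))}$ tests, which is at most $2^b$ for small $c$.

Conversely, $1+3zh_0/\sqrt n$ lies in $\mathcal M_n$ for large $n$ by Lemma 5, and it needs $\Omega(n)$ samples by (4). □

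*Proof of Corollary 4.* For every large power of two $n$, part (c) gives a list of $n$ tests on $C'n$ samples for $\mathcal M_n$. Given $C'n+i$ samples with $0\le i<n$, let $\phi$ run the $i$th test on the first $C'n$ of them. The ranges $[C'n,(C'+1)n)$ are disjoint, so this is well defined, and $N^\phi(f)<(C'+1)n$ on $\mathcal M_n$. □

### 4.2 Test

Fix $\eta>0$, and let $\theta=1$ and $N=\lceil(1+\eta)\bar N\rceil$. Call $f$ *spread* if $V_{s+1}\le M$.

Consider the $MT+1$ points of $\frac1M\mathbb Z\cap[-\tau,\tau]$. Let $U$ consist of the $\lceil\lambda T/M^3\rceil$ points at which $m$ is largest. The genie will point to members of $U$. Call a tuple $(t_1,\dots,t_{s'})$ *good* for $U$ if its entries lie in $U$ and $\sum_{i\ne i'}K(t_i-t_{i'})\le s/M$.

**Lemma 9.** *If $s\ge1$, then for large $n$ there are an integer $s'\le s$ with $s'\sim s$, and a list of at most $2^{b-2}$ tuples of length $s'$, such that the list contains a good tuple for every $U$.*

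*Proof.* A uniformly random tuple has all its entries in $U$ with probability at least $(\lambda/(2M^4))^{s'}$. Conditioned on this, the sum over pairs has mean at most
$$s^2(1+4M)/|U|=\mathcal O(s\lambda M^4)=o(s/M).$$
So the tuple is good with probability at least $\frac12(\lambda/(2M^4))^{s'}$.

There are at most $(2eM^4/\lambda)^{|U|}\le e^{\lambda T}$ possible sets $U$. By the union bound, $\lceil\lambda T(M^5/\lambda)^{s'}\rceil$ independent tuples serve all of them with positive probability.

In case (a), take $s'=s$. The binary logarithm of the list size is $(s+1+o(1))\log_2\frac1\lambda$, and $\alpha>s+1$, so (6) applies. In case (b), $\log T=o(b)$, so (6) allows some $s'\sim s$. □

When $s=0$, the list holds only the empty tuple. The constant $c>0$ below is supplied by Lemma 11.

> **Test $\phi_B$**
>
> Input: $N$ samples, and a tuple $B$ from the list
>
> **if** $S_B>2z^2+c$, return `non`
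>
> in case (a), **if** $\max_{|j|\le k}Z(j)>M/(2\sqrt{s+1})$, return `non`
>
> **else** return `uni`

In case (b), we also include the tests of Lemma 8 with $d=\lceil s/4\rceil$ and $V=M/3$. By (6), there are at most $2^{(1/2+o(1))b}$ of them. Counting both directions of monotonicity, we have at most $2^b$ tests in either case.

### 4.3 Bounds on the signal

If $f$ is spread, then $m\le2M$ on $[-\tau,\tau]$ by (2). Moreover, every set $I$ of integers in $[-k,k]$ satisfies
$$\sum_{j\in I}m(j)^2\le M^2\Big(1+\frac{|I|}{s+1}\Big).\tag{8}$$

**Lemma 10.** *If $f\in\mathcal M_n$ is spread, then $\int m\,d\mu\ge(1+\eta-o(1))\,r\sqrt T$.*

*Proof.* We have $k-\tau=\mathcal O(\ln T)$. Since $T\asymp(s+1)/\lambda^2$, we also have $(\ln T)/(s+1)=\mathcal O(\ln\frac1\lambda)$. Lemma 6 and (8) give
$$nH^2(f,f_\tau)=\mathcal O\big(\lambda M^2\ln\tfrac1\lambda\big)\to0.$$
So some test on $n$ samples has errors at most $\epsilon+o(1)$ under $f_\tau$ and $u$. By (1), $\|f_\tau-1\|_\infty\le Me^{\tau/2}/\sqrt N\to0$. Lemma 5 now gives $n\|f_\tau-1\|_2^2\ge4z^2-o(1)$, and we apply (3). □

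The next lemma shows that the two parts of $S_B$ compensate for each other. Low steps make the integral large, and high steps make the sum large.

**Lemma 11.** *There is a constant $c>0$ such that, for large $n$, $D_B\ge4z^2+2c$ whenever $f\in\mathcal M_n$ is spread and $B$ is a good tuple from the list.*

*Proof.* Let $\bar m=K*\mu$, which satisfies (2) on all of $\mathbb R$. Since $(e^{aw}-1)/w$ increases with $w$,
$$\int_{\mathbb R}(e^{a\bar m}-1)=\iint\frac{e^{a\bar m(t)}-1}{\bar m(t)}K(t-y)\,dt\,d\mu(y)\ge\int\frac{J(am(y))}{m(y)}\,d\mu(y).\tag{9}$$
The region $|t|>\tau$ contributes at most $J(aM)=o(1/\lambda)$ to the left side.

By (2) and (3), $\int_{[j,j+1]}m\,d\mu\le e\,m(j)^2$ for $-\tau\le j<\tau$. At most $2|U|$ of these intervals meet $U$. By (8), their total contribution to $\int m\,d\mu$ is
$$\mathcal O\big(M^2+1/(M\lambda)\big)=o(r\sqrt T).$$
Let $v=\min_Um$. On the other intervals, $m\le e^{1/M}v$ by (2).

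Restrict the right side of (9) to these other intervals. Using Lemma 10 and $\lambda r\sqrt T=r^2/a^2$, we get
$$\begin{aligned}D_B&\ge(1+\eta-o(1))\inf_{0<x\le ae^{1/M}v}\frac{r^2J(x)}{x^2}+|B|\,av-o(1)\\&\ge(1-o(1))\inf_{x>0}\Big[(1+\eta)\frac{r^2J(x)}{x^2}+sx\Big]-o(1).\end{aligned}$$
If $sx\ge5z^2$, the bracket is at least $5z^2$. Otherwise $r^2J(x)/x^2=\Omega(1)$: for $s=0$ this is (5), and for $s\ge1$ it follows from $J(x)\ge4x$ and $sr^2=\Omega(1)$. By (5), the bracket is then at least $4z^2+\Omega(\eta)$. □

### 4.4 Proof of competitiveness

**Theorem 12.** *In cases (a) and (b), $N_b(n)\le(1+o(1))\bar N$.*

*Proof.* By (Jaeschke, 1979), $\sup_t|Z(t)|=\mathcal O_P(\sqrt{\ln\ln N})$ under $u$. In case (a) we have $M\asymp(\ln\ln n)^{2/3}$, so the second condition of $\phi_B$ holds under $u$ with probability $o(1)$.

For a good tuple $B$, the limiting variance in Lemma 7 is $\sigma_0^2+\lim sa^2=4z^2$. The error of $\phi_B$ under $u$ therefore tends to $\Phi(-z-c/(2z))<\epsilon$. If $f\in\mathcal M_n$ is spread, Lemmas 7 and 11 give the same limiting bound under $f$.

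Suppose that $f$ is not spread. In case (a), $V_1>M/\sqrt{s+1}$. By (7) with $d=1$ and Chebyshev's inequality, the second condition holds with probability $1-o(1)$. In case (b), $V_{\lceil s/4\rceil}\ge M/3$, and Lemma 8 applies. Since $\eta$ was arbitrary, the theorem follows. □

## 5 LOWER BOUND

Given a list of tests, we construct one density that defeats them all. We first show that each test watches only a small set of locations, and responds to steps elsewhere only through their average effect. We then place the steps so that few fall in any watched set.

Fix small $\eta,\delta>0$. Let $\theta=1-\eta/2$ and $N=\lfloor(1-\eta)\bar N\rfloor$, and define
$$\Gamma=\delta\mathbb Z\cap[-\tau,\tau],\qquad\Lambda=1+\frac4\delta,\qquad p=\delta\lambda,\qquad\ell=\ln\frac{1-p}p.$$
We identify a set $\omega\subseteq\Gamma$ with its indicator vector, and let
$$f_\omega=1+\frac a{\sqrt N}\sum_{t\in\omega}h_t.$$
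We have $\frac a{\sqrt N}\sum_{t\in\Gamma}|h_t|=\mathcal O(\ln^{-9}n)$. So for large $n$, every $f_\omega$ is a non-increasing density, and $\|f_\omega-1\|_\infty\to0$. Its mean function is $m(t)=a\sum_{y\in\omega}K(t-y)\le a\Lambda$.

We view a test $\phi$ as its probability of declaring `non`, and let $\Pi(\omega)=E_{f_\omega}[\phi]$. Write $\xi_t=\omega_t-p$ and $\xi^I=\prod_{t\in I}\xi_t$. Let $\chi=2(e^{16\Lambda a^2}-1)\asymp1/(s+1)$.

**Lemma 13.** *For every test, $\Pi(\omega)=\sum_{I\subseteq\Gamma}\gamma_I\xi^I$ with $\sum_I\gamma_I^2\chi^{-|I|}\le4$.*

*Proof.* For $t\in\Gamma$, define $\nu_t$ on $(0,1)$ by
$$\nu_t(x_y)=\frac{K(t-y)}{2\Lambda}+\frac{a|h_t(x_y)|}{\sqrt N}.$$
Then $\sum_t\nu_t\le1$. Take independent Poisson processes $\mathcal P_t$ with intensities $2N(\nu_t+\omega_tah_t/\sqrt N)$, and one more with intensity $2N(1-\sum_t\nu_t)$. Their union has intensity $2Nf_\omega$.

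Apply $\phi$ to $N$ points of the union, chosen in random order, and output $0$ if there are fewer than $N$. The probability of having enough points is at least $\frac12$ and does not depend on $\omega$. Hence $\Pi(\omega)=E_\omega[g]$ for a function $0\le g\le2$ of the processes.

Let $Q_t^0$ and $Q_t^1$ be the two possible laws of $\mathcal P_t$. Since $h_t(x_y)^2\,dx_y\le e^{-|t-y|}dy$,
$$\int\frac{(dQ^1_t-dQ^0_t)^2}{dQ^0_t}=\exp\Big(2a^2\int\frac{h_t^2}{\nu_t}\Big)-1\le e^{16\Lambda a^2}-1.$$
With respect to $Q_t=(1-p)Q_t^0+pQ_t^1$, the law of $\mathcal P_t$ therefore has density $1+\xi_t\psi_t$, where $\psi_t$ has mean $0$ and second moment at most $\chi$.

Expanding the product of these densities gives $\gamma_I=E[g\prod_{t\in I}\psi_t]$, with each $\mathcal P_t$ drawn from $Q_t$. The products are orthogonal, so the claim follows from Bessel's inequality. □

A *selection rule* scans $\Gamma$ from left to right, using independent Bernoulli$(p)$ coins $\zeta_t$. Before seeing $\zeta_t$ it may *veto* $t$, and it may do so at most $T/\ell^2$ times in all. It outputs the set $\omega$ of non-vetoed points with $\zeta_t=1$.

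For $B\subseteq W\subseteq\Gamma$, let $P_{W,B}$ be the law of $N$ samples from $f_\omega$ when $\omega\cap W=B$ and the other coordinates of $\omega$ are independent Bernoulli$(p)$.

**Lemma 14.** *Every test $\phi$ has a watched set $W\subseteq\Gamma$, of size $\mathcal O((s+1)\ell^4)$, such that under every selection rule*
$$P\Big(|\omega\cap W|\le2s\ \text{ and }\ \big|\Pi(\omega)-E_{P_{W,\omega\cap W}}[\phi]\big|>\ell^{-1/2}\Big)\le e^{-\Omega((s+1)\ell\ln\ell)}.$$
*The constants depend on neither the test nor the rule.*

*Proof.* We begin with a moment bound for polynomials in $\xi$. Let $q=\ell/(4\chi)\asymp(s+1)\ell$. The sharp two-point hypercontractive inequality, see (O'Donnell, 2014, Theorem 10.18), states that for $q>2$ and real $x,y$,
$$\|x+(\zeta_t-p)y\|_q^2\le x^2+p(1-p)\frac{\sinh(\ell-\ell/q)}{\sinh(\ell/q)}\,y^2.$$
The coefficient of $y^2$ is at most $q/(2\ell)$.

Let $\kappa_t$ indicate a veto, so that
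$$\xi_t=(1-\kappa_t)(\zeta_t-p)-p\kappa_t.\tag{10}$$
Suppose each $A_t$ depends only on the coins before $t$. To the first part of (10), apply the two-point inequality conditionally, one coin at a time. To the second part, apply Cauchy–Schwarz. With Minkowski's inequality in $L^{q/2}$, we get for large $n$
$$\Big\|\sum_t\xi_tA_t\Big\|_q\le\Big(\sqrt{\frac q{2\ell}}+\frac{p\sqrt T}\ell\Big)\Big(\sum_t\|A_t\|_q^2\Big)^{1/2}\le\Big(\frac1{4\chi}\sum_t\|A_t\|_q^2\Big)^{1/2}.$$
Group monomials by their last variable and induct on the degree. A homogeneous multilinear polynomial of degree $d$ then has $q$-norm at most $(4\chi)^{-d/2}$ times the Euclidean norm of its coefficients. Summing over degrees with Cauchy–Schwarz gives, for any coefficients $\beta_I$,
$$\Big\|\sum_I\beta_I\xi^I\Big\|_q^2\le2\sum_I\beta_I^2(2\chi)^{-|I|}.\tag{11}$$

Next we define the watched set. Let $\iota_t=\sum_{I\ni t}\gamma_I^2(2\chi)^{-|I|}$. By Lemma 13, $\sum_t\iota_t\le2$. Hence $W=\{t:\iota_t\ge\chi\ell^{-4}\}$ has the required size.

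Fix $B\subseteq W$ with $|B|\le2s$, and set the coordinates in $W$ according to $B$. This turns $\Pi$ into a polynomial in the other coordinates, with coefficients $\gamma^B_I$ and constant term $E_{P_{W,B}}[\phi]$. By Cauchy–Schwarz,
$$(\gamma_I^B)^2\le e^{2\chi(|B|+p^2|W|)}\sum_{I'\subseteq W}\gamma_{I\cup I'}^2(2\chi)^{-|I'|},$$
and the exponential factor is bounded.

Write the non-constant part of this polynomial as $R=\sum_{t\notin W}\xi_tA_t$, again grouping by the last variable. By (11), $\|A_t\|_q^2\le C\chi\iota_t$. The veto part of $R$ under (10) thus has $q$-norm $\mathcal O(p\sqrt{T\chi}/\ell)=\mathcal O(1/\ell)$.

The other part is a martingale. By (Pinelis, 1994, Theorem 4.1), martingale differences $d_t$ satisfy, for $q\ge2$ and an absolute constant $C$,
$$\Big\|\sum_td_t\Big\|_q\le C\sqrt q\,\Big\|\Big(\sum_tE[d_t^2\mid\text{past}]\Big)^{1/2}\Big\|_q+Cq\,\big\|\max_t|d_t|\big\|_q.$$
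Here the first term is $\mathcal O(\sqrt{qp\chi})=\mathcal O(\sqrt{p\ell})$. Since $\iota_t<\chi\ell^{-4}$ outside $W$, the second term is at most
$$Cq\Big(\sum_{t\notin W}\|A_t\|_q^q\Big)^{1/q}=\mathcal O\Big(q\chi\ell^{-2}\,(2\ell^4/\chi)^{1/q}\Big)=\mathcal O(1/\ell).$$
So $\|R\|_q=\mathcal O(1/\ell)$, and Markov's inequality gives $P(|R|>\ell^{-1/2})\le(C\ell^{-1/2})^q$. A union bound over the at most $(C\ell^4)^{2s+2}$ choices of $B$ completes the proof. □

We next bound what a test gains from the steps in its watched set. Constants in $\mathcal O(\delta)$ and $\mathcal O(\sqrt\delta)$ do not depend on $\delta$.

**Lemma 15.** *Let $|W|=o(T)$, and let $B\subseteq W$ be $1/\delta$-separated with $|B|\le2s$ and $a^2\sum_{t,t'\in B}K(t-t')\to\sigma_1^2$. With $\sigma^2=\theta^2\sigma_0^2+\sigma_1^2$,*
$$\limsup\,\mathrm{TV}(P_{W,B},u^N)\le2\Phi(\sigma/2)-1+\mathcal O(\sqrt\delta).$$

*Proof.* Draw $\omega$ as in the definition of $P_{W,B}$. In probability, $|\omega|/(\lambda T)\to1$. Also $a\sum_{t\in B}m(t)\to\sigma_1^2$ in probability, because the steps outside $B$ contribute $\mathcal O(a^2sp)$ in expectation.

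Since $am$ is bounded, expanding the exponential as a product gives
$$e^{am(t)}-1=\sum_{y\in\omega}\big(e^{a^2K(t-y)}-1\big)+\mathcal O\Big(a^4\sum_{y\ne y'\in\omega}K(t-y)K(t-y')\Big).\tag{12}$$
After applying either $\lambda\int dt$ or $p\sum_{t\in\Gamma}$, the error term has expectation $\mathcal O(\lambda a^4(p^2T+s))=o(1)$. Each main term has integral at most $J(a^2)$ over $[-\tau,\tau]$, and this integral is $(1-o(1))J(a^2)$ for all but $o(T)$ points $y\in\Gamma$. Hence $D_B\to\sigma^2$ in probability. By Lemma 7, $S_B$ tends to $\mathcal N(0,\sigma^2)$ under $u$ and to $\mathcal N(\sigma^2,\sigma^2)$ under $P_{W,B}$.

Let $L$ be the likelihood ratio of $P_{W,B}$ to $u^N$. With $\omega'$ an independent copy of $\omega$,
$$E_u[L^2]=E\Big[\Big(1+\frac aN\sum_{t\in\omega'}m(t)\Big)^N\Big]\le E[e^{\Delta}],$$
where
$$\Delta=a\sum_{t\in B}m(t)+p\sum_{t\in\Gamma}\big(e^{am(t)}-1\big).$$
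We have $\delta\sum_{t\in\Gamma}(e^{a^2K(t-y)}-1)\le J(a^2)+\delta(e^{a^2}-1)$. So (12) gives $\Delta\le\sigma^2+\mathcal O(\delta)+o_P(1)$. Moreover, $\Delta\le C+Cpa^2|\omega\setminus B|$ and $p^2a^2|\Gamma|=\mathcal O(1)$, so $E[e^{2\Delta}]$ is bounded. By uniform integrability,
$$\limsup E_u[L^2]\le e^{\sigma^2}+\mathcal O(\delta).$$

Let $G\sim\mathcal N(0,\sigma^2)$ and $L_\infty=e^{G-\sigma^2/2}$. For bounded continuous $g$, expanding the square and using the two limits of $S_B$ gives
$$\limsup E_u\big[(L-g(S_B))^2\big]\le E\big[(L_\infty-g(G))^2\big]+\mathcal O(\delta).$$
Choose $g$ so that the first term on the right is at most $\delta$. Then
$$\limsup\tfrac12E_u|L-1|\le\tfrac12E|L_\infty-1|+\mathcal O(\sqrt\delta),$$
which is the claim. □

**Theorem 16.** *In cases (a) and (b), $N_b(n)\ge(1-o(1))\bar N$.*

*Proof.* Take any list of $2^b$ tests on $N$ samples, together with their watched sets. Let $s^+=s$ in case (a), and $s^+=\lceil(1+\delta)s\rceil$ in case (b). Use the selection rule that, while its budget lasts, vetoes $t$ if either

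1. $t$ is at distance less than $1/\delta$ from a point already selected, or
2. $t$ lies in a watched set that already contains at least $s^+$ selected points.

The expected number of points meeting the first condition is $\mathcal O(pT)=o(T/\ell^2)$. A given watched set contains at least $s^+$ successful coins with probability at most $(C\ell^4p)^{s^+}$. Since $s+1=\mathcal O(p^2T)$, the expected number of points meeting the second condition is at most
$$2^b\cdot C(s+1)\ell^4\,(C\ell^4p)^{s^+}\le\frac T{\ell^2}\cdot2^b\,(C'\ell^4p)^{s^++2}.$$
By (6), and because $\alpha<s+2$ in case (a), we have $b\le(1-\Omega(1))(s^++2)\log_2\frac1p$. So this expectation is also $o(T/\ell^2)$. With probability $1-o(1)$ the budget suffices. In that event $\omega$ is $1/\delta$-separated and has at most $s^+$ points in every watched set.

The expected number of successful coins lost to vetoes is at most $pT/\ell^2$, so $|\omega|/(\lambda T)\to1$ in probability. Since $2^b=e^{\mathcal O((s+1)\ell)}$, with probability $1-o(1)$ the approximation of Lemma 14 holds for all tests at once. Fix an $\omega$ with all these properties.

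First, $f_\omega\in\mathcal M_n$ for large $n$. This follows from Lemma 5, because
$$n\|f_\omega-1\|_2^2\ge\frac nN\,a^2|\omega|\to4z^2\,\frac{1-\eta/2}{1-\eta}>4z^2.$$

Second, consider any test $\phi$ in the list, with watched set $W$, and let $B=\omega\cap W$. Then $|W|=\mathcal O(\lambda^2\ell^4T)=o(T)$, and separation gives
$$a^2\sum_{t,t'\in B}K(t-t')\le(1+4\delta)\,s^+a^2.$$
Along any subsequence on which the left side converges, Lemma 15 applies with
$$\sigma^2\le4z^2-(1-\theta^2)\sigma_0^2+\mathcal O(\delta).$$
Choose $\delta$ small in terms of $\eta$. For large $n$, Lemmas 14 and 15 give
$$E_{f_\omega}[\phi]-E_u[\phi]\le\mathrm{TV}(P_{W,B},u^N)+\ell^{-1/2}<2\Phi(z)-1=1-2\epsilon.$$
So no test in the list separates $f_\omega$ from $u$. Tests may ignore samples, hence $N_b(n)>N$. Since $\eta$ was arbitrary, the theorem follows. □

Theorems 12 and 16 prove parts (a) and (b) of Theorem 3.

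## References

J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and S. Pan. Competitive closeness testing. In *COLT*, 2011.

J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh. A competitive test for uniformity of monotone distributions. In *AISTATS*, pages 57–65, 2013.

M. Aliakbarpour, P. Indyk, R. Rubinfeld, and S. Silwal. Optimal algorithms for augmented testing of discrete distributions. In *NeurIPS*, 2024.

D. W. K. Andrews and W. Ploberger. Optimal tests when a nuisance parameter is present only under the alternative. *Econometrica*, 62, 1994.

G. Blanc, C. L. Canonne, and E. Waingarten. Instance-optimal uniformity testing and tracking. arXiv:2508.02637, 2025.

S. Campese, I. Nourdin, and D. Nualart. Continuous Breuer–Major theorem: tightness and nonstationarity. *Annals of Probability*, 48, 2020.

S. Coretti, Y. Dodis, S. Guo, and J. Steinberger. Random oracles and non-uniformity. In *EUROCRYPT*, 2018.

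Y. Emek, P. Fraigniaud, A. Korman, and A. Rosén. Online computation with advice. *Theoretical Computer Science*, 412, 2011.

E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18, 1998.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

D. Jaeschke. The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Annals of Statistics*, 7:108–115, 1979.

J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 32, 1975.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

D. Unruh. Random oracles and auxiliary input. In *CRYPTO*, 2007.

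G. Walther. The average likelihood ratio for large-scale multiple testing and detecting sparse mixtures. arXiv:1111.0328, 2011.

Y. Wei, M. J. Wainwright, and A. Guntuboyina. The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Annals of Statistics*, 47(2):994–1024, 2019.

M. Woodroofe and J. Sun. Testing uniformity versus a monotone density. *Annals of Statistics*, 27(1):338–360, 1999.
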